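# How Much of the Generalized Triangle Inequality Survives Multi-Marginal Optimal Transport?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport turns a metric on points into a metric on distributions. Multi-marginal optimal transport (MMOT) can fail to do the same for generalized metrics on $n\ge3$ points. The generalized triangle inequality, however, comes with a constant $C\le n-1$, and the known counterexample only assumes $C=1$. We ask what a larger $C$ guarantees, and give the exact answer for every $n$ and $C$. For $C\le n-2$, MMOT distances can be arbitrary positive numbers. For $C>n-2$, positive numbers $w_1\le\dots\le w_{n+1}$ occur as the MMOT distances among $n+1$ distributions if and only if $w_{n+1}\le\alpha w_1+\beta w_2$, with explicit $\alpha$ and $\beta$. In particular, transport reduces the strongest constant, $n-1$, to exactly $1/(H_{n-2}+1/n)$ in the worst case, where $H_k$ is the $k$th harmonic number. Hence no value of $C$ makes MMOT an $n$-metric, although a power of it is one when $C>n-2$. Finally, we solve the same problem for monotone costs. For these, MMOT is always an $n$-metric once $C$ reaches a sharp threshold $n-2+(1+o(1))\ln\ln n/\ln n$.

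## 1 Introduction

Let $\boldsymbol p^1,\dots,\boldsymbol p^n$ be finitely supported distributions on a set $\Omega$, let $d:\Omega^n\to[0,\infty)$, and let $\ell\ge1$. The *multi-marginal optimal transport* (MMOT) distance is
$$
\mathcal W(\boldsymbol p^1,\dots,\boldsymbol p^n)=\min\big(\mathbb E\,d(X_1,\dots,X_n)^\ell\big)^{1/\ell},\tag{1}
$$
where the minimum is over couplings with $X_i\sim\boldsymbol p^i$. See [1] for a survey. If $n=2$ and $d$ is a metric, then (1) is the Wasserstein distance, which inherits the triangle inequality from $d$ [2].

For $n\ge3$, the corresponding property is the *generalized triangle inequality*
$$
C\,d(x_1,\dots,x_n)\le\sum_{r=1}^n d(x_1,\dots,x_{r-1},x_{r+1},\dots,x_{n+1}).\tag{2}
$$
Its constant was studied by Kiss, Marichal and Teheux [3, 4]. One always has $C\le n-1$. Many familiar costs reach this value, including the diameter, the sum of pairwise distances, and the radius of the smallest enclosing circle.

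Mi, Sheikholeslami and Bento [5] showed that $\mathcal W$ need not inherit (2), using an example with $n=3$ and $C=1$. They then proved that pairwise MMOT satisfies (2) with $C=\Theta(n)$, observed that the barycenter distance does too, and asked for other sufficient conditions. Cohen et al. [6] proved generalized metric properties for the barycentric cost on the line and for its sliced version.

All these positive results use a particular formula for $d$. The pairwise cost also has $C=n-1$, far more than the counterexample assumes. This suggests a question: *what does the constant $C$ of the cost, by itself, imply about $\mathcal W$?* Two examples with $n=3$, both consequences of our results, show that the answer matters. We write $\mathcal W^{i,j,k}=\mathcal W(\boldsymbol p^i,\boldsymbol p^j,\boldsymbol p^k)$.

**Example 1:** When building a hypergraph of similar distributions, one would like to bound an unknown distance by distances already computed [5, Example 3]. If the cost has $C=2$, the bound $\mathcal W^{1,2,3}\le\mathcal W^{1,2,4}+\mathcal W^{1,3,4}+\mathcal W^{2,3,4}$ can be false. The bound $\mathcal W^{1,2,3}\le2\mathcal W^{1,2,4}+2\mathcal W^{1,3,4}$ is always true, and its permutations imply every valid relation among four positive distances.

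**Example 2:** Suppose we want the largest distance $\Delta$ among $N$ distributions [5, Example 1]. If the cost has $C=2$, two uses of the last bound give $\Delta\le16\max_i\mathcal W^{1,2,i}$. Thus $N$ evaluations give a constant-factor approximation, and the same is true for every $C>1$. If $C=1$, even knowing all but one of the $\binom N3$ distances gives no upper bound on the last.

In this paper we determine all relations among the MMOT distances of $n+1$ distributions that follow from (2), for every $n$, $C$ and $\ell$. We do the same for monotone costs. To our knowledge, neither question has been considered before.

Our upper bounds combine the classical gluing lemma with the partial simplex inequalities of Kiss and Marichal [4]. Our extremal examples live on a voltage lift [7], a standard way to remove cycles from a graph. That cycles obstruct gluing goes back to Vorob'ev [8]; see also [5, Theorem 1]. The main new ingredient is a cost, defined through vertex connectivity, that makes the upper bound tight against all couplings at once.

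Section 2 fixes notation and Section 3 states the results. Section 4 presents the main ideas in the smallest case, and Section 5 discusses what remains open. The general proofs are in the appendices.

## 2 Definitions and setup

Throughout, $n\ge3$ and $\ell\ge1$. None of our constants depends on $\ell$.

**Lists.** We write $[k]=\{1,\dots,k\}$, $x_{1:k}=(x_1,\dots,x_k)$ and $x_I=(x_i)_{i\in I}$. The symbol $z^m$ denotes $m$ copies of a point $z$. For $x\in\Omega^{n+1}$, the *face* $x_{\setminus r}$ is $x$ with its $r$th entry deleted. Given $n+1$ distributions, $\mathcal W^{\setminus r}$ is the MMOT distance among all but the $r$th. We put $H_k=\sum_{j=1}^k1/j$.

**Costs.** A *cost* is a symmetric function $d:\Omega^n\to[0,\infty)$ that vanishes exactly on the constant tuples.

**Definition 1 (Generalized metric [3, 5]).** A cost is an *$(n,C)$-metric* if (2) holds for all $x\in\Omega^{n+1}$. An *$n$-metric* is an $(n,1)$-metric.

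By symmetry, this is equivalent to
$$
\sum_{r=1}^{n+1}d(x_{\setminus r})\ge(C+1)\max_r d(x_{\setminus r})\qquad\text{for all }x\in\Omega^{n+1}.\tag{3}
$$
If $d$ is a cost, then $\mathcal W$ is symmetric and vanishes exactly when its arguments coincide. So only the generalized triangle inequality for $\mathcal W$ is at issue.

**Definition 2 (Monotone cost).** A cost is *monotone* if $d(y)\le d(x)$ whenever every entry of $y$ is an entry of $x$.

This is the property called "nonincreasing under identification of variables" in [4, Definition 4.9 and Proposition 4.10]. The diameter and the enclosing radius are monotone.

**Coefficients.** For $n-2<C\le n-1$, let $\delta=n-1-C\in[0,1)$, and define
$$
P_k=\prod_{j=1}^k\frac{j}{j-\delta},\qquad Q_k=kP_{k-1}\quad(k\ge1),\qquad P_0=Q_0=1 .
$$
Both sequences are nondecreasing, and $(m-1-\delta)Q_m=mQ_{m-1}$ for $m\ge2$.

We treat two classes of costs in parallel.

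- In the *general case*, the class consists of all $(n,C)$-metrics, and we put $R_m=Q_m$.
- In the *monotone case*, it consists of the monotone $(n,C)$-metrics, and we put $R_m=1$.

In either case, let
$$
\alpha=P_{n-2}\sum_{k=1}^{n-2}\frac{R_{n-k}}{Q_k},\qquad\beta=P_{n-2}R_{n-1}.\tag{4}
$$
The term $k=1$ shows that $\alpha\ge\beta\ge1$.

## 3 Main results

### 3.1 For $C\le n-2$, MMOT distances are arbitrary

We begin with a negative result. Every $(n,n-2)$-metric is an $(n,C)$-metric for $C\le n-2$, so it covers this whole range.

**Theorem 1.** *Let $N\ge n$, and assign a number $w(S)>0$ to each $n$-element set $S\subseteq[N]$. There are a monotone $(n,n-2)$-metric on a finite set and distributions $\boldsymbol p^1,\dots,\boldsymbol p^N$ such that $\mathcal W((\boldsymbol p^i)_{i\in S})=w(S)$ for every $S$.*

*Proof.* See Appendix B. ∎

For $n=3$, the counterexample in [5, Theorem 2] violates the generalized triangle inequality by a factor approaching $4/3$. Theorem 1 shows that, under the same hypothesis, the factor is unbounded.

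### 3.2 For $C>n-2$, one inequality describes the MMOT distances

**Theorem 2.** *Let $n-2<C\le n-1$, and consider either the general or the monotone class.*

*(a) For every cost in the class, any $n+1$ distributions, and distinct $r,s,t\in[n+1]$,*
$$
\mathcal W^{\setminus r}\le\alpha\,\mathcal W^{\setminus s}+\beta\,\mathcal W^{\setminus t}.\tag{5}
$$

*(b) Conversely, let $0<w_1\le\dots\le w_{n+1}\le\alpha w_1+\beta w_2$. There are a cost in the class, defined on a finite set, and $n+1$ distributions such that $\mathcal W^{\setminus r}=w_r$ for all $r$.*

*Proof.* See Appendix C. ∎

**Remark 1.** If one distance is zero, then $n$ of the distributions coincide and the other $n$ distances are equal. Thus the positivity assumption in (b) omits only a trivial case.

Let $\Phi_n(C)$ be the largest $c\ge0$ such that $c\,\mathcal W^{\setminus(n+1)}\le\sum_{r=1}^n\mathcal W^{\setminus r}$ for all $(n,C)$-metrics and all distributions. Define $\Phi^{\rm mon}_n(C)$ in the same way for monotone $(n,C)$-metrics. These are the constants that survive transport.

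**Corollary 3.** *For $C\le n-2$, both constants are $0$. For $n-2<C\le n-1$, each equals $n/(\alpha+\beta)$, with the coefficients of its class. In particular:*

| Range | $\Phi_n(C)$ | $\Phi_n^{\rm mon}(C)$ |
|---|---|---|
| $n=3$, $1<C\le2$ | $\frac34(C-1)^2$ | $\frac32(C-1)$ |
| $C=n-1$ | $\dfrac{1}{H_{n-2}+1/n}$ | $\dfrac{n}{H_{n-2}+1}$ |
| fixed $\delta\in(0,1)$, $n\to\infty$ | $\sim\dfrac{\delta\,n^{-2\delta}}{(1+\delta)\Gamma(1-\delta)^2}$ | $\sim\dfrac{\delta\,n^{1-\delta}}{(1+\delta)\Gamma(1-\delta)}$ |

*Proof.* The first claim follows from Theorem 1. For the second, take $r=n+1$ in (5) and average over the ordered pairs $(s,t)$. This shows that $n/(\alpha+\beta)$ is valid. Theorem 2(b) with $w=(1,\dots,1,\alpha+\beta)$ shows that no larger constant is.

The first two rows follow by substitution in (4). For the third, note that $1/P_{k-1}-1/P_k=\delta/Q_k$, so
$$
\sum_{k=1}^{m}\frac1{Q_k}=\frac{1-1/P_m}{\delta}.\tag{6}
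$$
Also, $P_k=k!\,\Gamma(1-\delta)/\Gamma(k+1-\delta)\sim\Gamma(1-\delta)k^\delta$. The ratio $R_{n-k}/R_{n-1}$ is at most $1$ and tends to $1$ for fixed $k$. Dominated convergence gives $\alpha/\beta\to1/\delta$, and the row follows from the formula for $\beta$. ∎

### 3.3 No value of $C$ makes MMOT an $n$-metric, but taking a power does

The function $\Phi_n$ is nondecreasing, since the class shrinks as $C$ grows. Hence, for all $n\ge3$ and $C\le n-1$,
$$
\Phi_n(C)\le\frac1{H_{n-2}+1/n}\le\frac34 .
$$
Even the strongest form of (2) therefore does not make $\mathcal W$ an $n$-metric. Since Theorem 2 describes all possible distances, it also tells us exactly which powers repair this.

**Corollary 4.** *Let $n-2<C\le n-1$ and $\theta>0$, and take $\alpha,\beta$ from the general case. Then $\mathcal W^\theta$ is an $n$-metric for every $(n,C)$-metric cost if and only if*
$$
\theta\le\min\left\{\frac{\ln n}{\ln(\alpha+\beta)},\ \frac{\ln(n-1)}{\ln\beta}\right\}.
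$$
*In particular, $\mathcal W^{2/3}$ is an $n$-metric for every $n$ and every $(n,n-1)$-metric cost.*

*Proof.* See Appendix D. ∎

### 3.4 Monotone costs give an $n$-metric above a sharp threshold

Our last result is a sufficient condition of the kind requested in [5]. It assumes no formula for the cost.

**Corollary 5.** *The equation*
$$
(1+\delta)\prod_{j=1}^{n-2}\frac j{j-\delta}=1+n\delta
$$
*has a unique root $\delta_n\in(0,1)$. MMOT is an $n$-metric for every monotone $(n,C)$-metric cost if and only if $C\ge C_n^*:=n-1-\delta_n$. We have $C_3^*=5/3$, and*
$$
C_n^*=n-2+(1+o(1))\frac{\ln\ln n}{\ln n}.
$$

*Proof.* See Appendix D. ∎

## 4 Proof that $\Phi_3(2)=3/4$

Let $d$ be a $(3,2)$-metric. By (3), the four face costs of any quadruple sum to at least three times their maximum. Hence any two of them sum to at least the maximum. Apply this to $(z,z,x_1,y_1)$, and then to $(z,z,x_1,x_2)$ and $(z,z,y_1,y_2)$:
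$$
d(z,x_1,y_1)\le d(z,z,x_1)+d(z,z,y_1)\le2d(z,x_1,x_2)+2d(z,y_1,y_2).
$$
The two triples on the right need to share only the point $z$, so the ordinary gluing lemma suffices. Take optimal couplings $(X_1,X_2,X_4)$ and $(Y_1,Y_3,Y_4)$, glued so that $X_1=Y_1$. The coupling $(X_1,X_2,Y_3)$ and Minkowski's inequality give
$$
\mathcal W^{1,2,3}\le2\mathcal W^{1,2,4}+2\mathcal W^{1,3,4}.
$$
Averaging the three inequalities of this form shows that $\Phi_3(2)\ge3/4$.

For the converse, take eight points $i_s$, with $i\in[4]$ and $s\in\{0,1\}$. Let $\boldsymbol p^i$ be uniform on $\{i_0,i_1\}$. Call the following six triples *blocks*:
$$
\{1_s,2_s,4_s\},\qquad\{1_{1-s},3_s,4_s\},\qquad\{2_{1-s},3_{1-s},4_s\},\qquad s\in\{0,1\}.
$$
No two blocks share two points. Give cost $0$ to constant triples, $2$ to triples with exactly two distinct points, $1$ to blocks, and $4$ to all other triples. Up to order, the face costs of a quadruple are one of
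$$
(0,0,0,0),\ (0,2,2,2),\ (2,2,2,2),\ (1,1,2,2),\ (2,2,4,4),\ (1,4,4,4),\ (4,4,4,4).
$$
Each satisfies (3) with $C=2$. The blocks give $\mathcal W^{1,2,4}=\mathcal W^{1,3,4}=\mathcal W^{2,3,4}=1$, while every coupling of $\boldsymbol p^1,\boldsymbol p^2,\boldsymbol p^3$ costs $4$. Thus $\Phi_3(2)=3/4$.

For larger $n$, the upper bound replaces points by $z$ one at a time, which produces the sum in (4). The extremal cost must then have many levels. They are indexed by the size of the largest disconnected part of a tuple.

## 5 Discussion and future work

The constant $C$ says nothing about MMOT distances until it exceeds $n-2$. Beyond that point, what survives transport is the two-term inequality (5), and nothing more. These are worst-case statements over a class of costs. A particular cost, such as the pairwise one, can behave much better.

Two questions remain open. First, for $C>n-2$, which tables of distances occur among more than $n+1$ distributions? Second, our extremal costs are combinatorial. Does the logarithmic loss at $C=n-1$ also occur for isometry-invariant costs on a Euclidean space of fixed dimension?

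## Appendix A. Useful lemmas

### A.1 A pointwise inequality

Fix $n-2<C\le n-1$ and one of the two classes. Given $a,b\ge0$, define
$$
u_0=R_{n-1}b,\qquad(k-\delta)u_k=k\,u_{k-1}+R_{n-k}\,a\quad(1\le k\le n).\tag{7}
$$
This sequence is nondecreasing. Dividing by $(k-\delta)P_k=Q_k$ gives $u_k/P_k=u_{k-1}/P_{k-1}+aR_{n-k}/Q_k$. Therefore
$$
u_{n-2}=\alpha a+\beta b.\tag{8}
$$

The first lemma is the partial simplex inequality of [4, Proposition 3.1]. We include a short proof.

**Lemma 1.** *Let $d$ be an $(n,C)$-metric, let $x\in\Omega^{n+1}$, and let $D\subseteq[n+1]$ have $k+1\ge2$ elements. Then*
$$
(k-\delta)\max_{r\in[n+1]} d(x_{\setminus r})\le\sum_{r\in D}d(x_{\setminus r}).
$$

*Proof.* In (3) we have $C+1=n-\delta$. Bound each of the $n-k$ terms outside $D$ by the maximum. ∎

**Lemma 2.** *For every cost $d$ in the class and all points $z,x_{1:n-1},y_{1:n-1}$,*
$$
d(z,y_1,x_{1:n-2})\le\alpha\,d(z,x_{1:n-1})+\beta\,d(z,y_{1:n-1}).
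$$

*Proof.* Put $a=d(z,x_{1:n-1})$ and $b=d(z,y_{1:n-1})$. We first show that
$$
d(z^m,x_I)\le R_m\,a\qquad\text{for }1\le m\le n-1,\ I\subseteq[n-1],\ |I|=n-m.\tag{9}
$$
In the monotone case this is immediate. In the general case we use induction on $m$, the case $m=1$ being trivial. For $m\ge2$, choose $j\in[n-1]\setminus I$. Apply Lemma 1 to $(z^m,x_I,x_j)$, with $D$ the first $m$ positions:
$$
(m-1-\delta)\,d(z^m,x_I)\le m\,d(z^{m-1},x_I,x_j)\le mQ_{m-1}a=(m-1-\delta)Q_m\,a .
$$

Next we show that $d(z^{n-1-k},y_1,x_I)\le u_k$ whenever $|I|=k\le n-2$. For $k=0$, this is (9) with $y$ in place of $x$. For $k\ge1$, apply Lemma 1 to $(z^{n-k},y_1,x_I)$, with $D$ the last $k+1$ positions. By (9) and induction,
$$
\begin{aligned}
(k-\delta)\,d(z^{n-1-k},y_1,x_I)&\le d(z^{n-k},x_I)+\sum_{i\in I}d(z^{n-k},y_1,x_{I\setminus\{i\}})\\
&\le R_{n-k}\,a+k\,u_{k-1}=(k-\delta)u_k .
\end{aligned}
$$
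Take $I=[n-2]$ and use (8). ∎

Related inductions for $C=n-1$ appear in [4], after Proposition 3.6 and in Lemma 5.1.

### A.2 A system of blocks

Let $N\ge n$. Let $G$ be the vector space over $\mathbb F_2$ with a basis vector $e_{S,i}$ for each $n$-element set $S\subseteq[N]$ and each $i\in S$. Put $\Omega^i=\{i\}\times G$ and $\Omega=\bigcup_i\Omega^i$. Let $\boldsymbol p^i$ be uniform on $\Omega^i$.

A *transversal of type $S$* consists of one point from each $\Omega^i$ with $i\in S$. The *blocks of type $S$* are the transversals
$$
\{(i,h+e_{S,i}):i\in S\},\qquad h\in G .
$$
They partition $\bigcup_{i\in S}\Omega^i$. Thus a uniformly random block of type $S$ is a coupling of $(\boldsymbol p^i)_{i\in S}$.

Given a family $\mathcal B$ of blocks, call two distinct points *adjacent* if some member of $\mathcal B$ contains both. Adjacent points lie in different sets $\Omega^i$.

**Lemma 3.** *For every family $\mathcal B$ of blocks:*

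*(a) Two distinct points lie in at most one block.*

*(b) A point outside $A\in\mathcal B$ is adjacent to at most one point of $A$. Hence any set of two or more pairwise adjacent points lies in a unique member of $\mathcal B$.*

*(c) If a transversal is not in $\mathcal B$, then its adjacency graph is disconnected, or becomes disconnected after deleting one vertex.*

*Proof.* Let $x_1,\dots,x_m$, with $m\ge2$, lie in distinct sets $\Omega^{i_1},\dots,\Omega^{i_m}$. Suppose that a block $A_j$ of type $S_j$ contains $x_j$ and $x_{j+1}$, with indices modulo $m$. We claim that all the $A_j$ are equal.

The $G$-coordinates of $x_j$ and $x_{j+1}$ differ by $e_{S_j,i_j}+e_{S_j,i_{j+1}}$. Summing around the cycle gives
$$
\sum_{j}\big(e_{S_{j-1},i_j}+e_{S_j,i_j}\big)=0 .
$$
Since the $i_j$ are distinct, $S_{j-1}=S_j$ for every $j$. The blocks $A_{j-1}$ and $A_j$ then have the same type and share $x_j$, so they coincide. This proves the claim.

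Part (a) is the case $m=2$. The first assertion of (b) is the case $m=3$. For the second, take the member of $\mathcal B$ through two of the points; by the first assertion it contains the others.

If (c) failed, the adjacency graph of the transversal would be 2-connected. Any two vertices of a 2-connected graph lie on a common cycle [9], so by the claim they would be adjacent. By (b), the transversal would belong to $\mathcal B$. ∎

## Appendix B. Proof of Theorem 1

Use the construction of Appendix A.2, with $\mathcal B$ the family of all blocks. Define $\rho(x,x)=0$. For $x\ne y$, let $\rho(x,y)=w(S)$ if $x$ and $y$ lie in a block of type $S$, and let $\rho(x,y)=\max_S w(S)$ otherwise. This is well defined by Lemma 3(a). Set
$$
d(x_{1:n})=\max_{i,j}\rho(x_i,x_j).
$$
This is a monotone cost. In an $(n+1)$-tuple, a pair that maximizes $\rho$ belongs to $n-1$ faces. So (3) holds with $C=n-2$.

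Every block of type $S$ costs $w(S)$. By Lemma 3(b), every other transversal of type $S$ contains a nonadjacent pair, and so costs at least $w(S)$. Hence the block coupling is optimal, and $\mathcal W((\boldsymbol p^i)_{i\in S})=w(S)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of part (a)

Since $n+1\ge4$, there is an index $c\notin\{r,s,t\}$. Let $X=(X_i)_{i\ne s}$ and $Y=(Y_i)_{i\ne t}$ be optimal couplings for $\mathcal W^{\setminus s}$ and $\mathcal W^{\setminus t}$. Realize them together by sampling $X_c=Y_c$ from $\boldsymbol p^c$, and then sampling the remaining coordinates of $X$ and of $Y$ from their conditional laws.

Let $Z$ consist of $Y_s$ and the $X_i$ with $i\notin\{r,s\}$. It is a coupling of $(\boldsymbol p^i)_{i\ne r}$. Lemma 2, with $z=X_c$, $y_1=Y_s$ and $x_{n-1}=X_r$, gives
$$
d(Z)\le\alpha\,d(X)+\beta\,d(Y).
$$
Minkowski's inequality yields (5). ∎

### C.2 The extremal cost

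Use Appendix A.2 with $N=n+1$, and abbreviate "type $[n+1]\setminus\{r\}$" to "type $r$". Fix a family $\mathcal B$ of blocks. Give each $A\in\mathcal B$ the weight $\omega(A)=w_1$ if it has type $1$, and $\omega(A)=w_2$ otherwise. Let $u_k$ be given by (7) with $a=w_1$ and $b=w_2$.

We use the following notions for a tuple $x$ of length $n$ or $n+1$.

- $\mu(x)$ is the largest number of times that one point occurs in $x$.
- $x$ is a *clique* if any two of its entries are equal or adjacent. By Lemma 3(b), a nonconstant clique lies in a unique member of $\mathcal B$.
- A set $D$ of positions is *split* if it can be partitioned into two nonempty parts so that no entry in one part is equal or adjacent to an entry in the other. In the monotone case, we also require the entries at the positions in $D$ to be distinct.
- If $x$ is not a clique, $\tau(x)\ge2$ is the largest size of a split set.

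For $x\in\Omega^n$, define
$$
g(x)=\begin{cases}
0&\text{if $x$ is constant},\\
\omega(A)\,R_{\mu(x)}&\text{if $x$ is a nonconstant clique contained in $A\in\mathcal B$},\\
u_{\tau(x)-1}&\text{if $x$ is not a clique}.
\end{cases}
$$
Cliques cost at most $w_2R_{n-1}=u_0$. All other tuples cost at least $u_1\ge u_0$.

**Lemma 4.** *The function $g$ is an $(n,C)$-metric. In the monotone case, it is monotone.*

*Proof.* Clearly $g$ is a cost. In the monotone case, let $y$ be nonconstant with all its entries among those of $x$. If $x$ is a clique, then both tuples lie in the same block and $g(y)=g(x)$. If only $y$ is a clique, then $g(y)\le u_0\le g(x)$. If neither is, then $\tau(y)\le\tau(x)$, because split sets have distinct entries. So $g$ is monotone.

To prove (3), fix $x\in\Omega^{n+1}$ and write $f_r=g(x_{\setminus r})$. If some point occurs at least $n$ times, then $n$ of the $f_r$ are equal and the remaining one is zero, so (3) holds. We may therefore assume that no face is constant.

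We will find a number $T$ and a set $D$ of $k+1$ positions such that
$$
f_r\le T\ \text{ for all }r,\qquad f_r=T\ \text{ for }r\notin D,\qquad\sum_{r\in D}f_r\ge(k-\delta)T.\tag{10}
$$
This gives $\sum_r f_r\ge(n-\delta)T$, and hence (3).

*Case 1: $x$ is a clique, contained in $A\in\mathcal B$.* Let $m=\mu(x)$. Since $|A|=n$, we have $m\ge2$. Let $D$ be the set of positions of a most frequent point, so that $k=m-1$, and let $T=\omega(A)R_m$. The first two conditions in (10) are immediate. For the third,
$$
\sum_{r\in D}f_r\ge m\,\omega(A)R_{m-1}\ge(m-1-\delta)\,\omega(A)R_m .
$$

In the remaining cases $x$ is not a clique. Let $D$ be a largest split set, so that $k=\tau(x)-1$, and let $T=u_k$. Deleting an entry creates no new split set, and deleting an entry outside $D$ leaves $D$ split. The first two conditions in (10) follow, and only the third needs proof.

*Case 2: $k=1$.* Write $D=\{r,s\}$. If $x_{\setminus r}$ or $x_{\setminus s}$ is not a clique, then that face costs $T$, and we are done.

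Otherwise these two faces lie in members $A$ and $B$ of $\mathcal B$. We have $A\ne B$, since $x$ is not a clique. The $n-1$ entries outside $D$ lie in $A\cap B$, so they coincide by Lemma 3(a). Since $A$ and $B$ intersect, they have different types. Thus
$$
f_r+f_s=R_{n-1}\big(\omega(A)+\omega(B)\big)\ge R_{n-1}(w_1+w_2)=(1-\delta)u_1 .
$$

*Case 3: $k\ge2$.* Fix a partition showing that $D$ is split. At most one of its two parts is a singleton. Let $s$ be the element of that part if there is one, and any element of $D$ otherwise.

For each of the $k$ positions $r\in D\setminus\{s\}$, the set $D\setminus\{r\}$ is split, so $f_r\ge u_{k-1}$. By (7), it remains to prove that
$$
f_s\ge R_{n-k}\,w_1.\tag{11}
$$
If $x_{\setminus s}$ is not a clique, then $f_s\ge u_0=R_{n-1}w_2$, and (11) holds.

Suppose that $x_{\setminus s}$ is a clique, contained in $A\in\mathcal B$. Then $\{s\}$ is a part of the partition, and $x_s\notin A$. In the monotone case, $f_s=\omega(A)\ge w_1$, which is (11).

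In the general case, every entry $x_r$ with $r\notin D$ is adjacent to $x_s$. Otherwise $D\cup\{r\}$ would be a larger split set, with $\{s\}$ as one part. By Lemma 3(b), these $n-k$ entries of $A$ coincide. Hence $\mu(x_{\setminus s})\ge n-k$, which gives (11). ∎

### C.3 Proof of part (b)

Put $K=u_{n-2}=\alpha w_1+\beta w_2$, and note that $K>w_2$. For $2\le j\le n+1$, let $g_j$ be the cost of Lemma 4 for the family $\mathcal B_j$ of all blocks of types $1,\dots,j$. Define
$$
d_j=\min\{g_j,K\}.
$$
Truncation preserves monotonicity. It also preserves (3). Indeed, if the largest face cost $F$ exceeds $K$, then each face cost $f$ satisfies $\min\{f,K\}\ge fK/F$. Thus each $d_j$ belongs to the class.

Let $x$ be a transversal of type $r$. Its entries are distinct. If $x\in\mathcal B_j$, then $d_j(x)=\omega(x)$. Otherwise Lemma 3(c) gives $\tau(x)\ge n-1$, so $g_j(x)\ge u_{n-2}$ and $d_j(x)=K$.

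Set $w_{n+2}=K$ and
$$
d=\sum_{j=2}^{n+1}\lambda_jd_j,\qquad\lambda_j=\frac{w_{j+1}-w_j}{K-w_2}.
$$
The $\lambda_j$ are nonnegative and sum to $1$. Inequality (2) and monotonicity are preserved by convex combinations, so $d$ belongs to the class.

Under $d$, blocks of type $1$ cost $w_1$. Blocks of type $r\ge2$ cost
$$
w_2+(K-w_2)\sum_{2\le j<r}\lambda_j=w_r .
$$
Every other transversal of type $r$ costs $K\ge w_r$. The block coupling is therefore optimal, and $\mathcal W^{\setminus r}=w_r$ for every $r$ and every $\ell$. ∎

## Appendix D. Proofs of Corollaries 4 and 5

### D.1 Proof of Corollary 4

For necessity, apply Theorem 2(b) to $(1,\dots,1,\alpha+\beta)$, and to $(\varepsilon,1,\dots,1,\beta)$ with $\varepsilon\to0$. This gives $(\alpha+\beta)^\theta\le n$ and $\beta^\theta\le n-1$.

Conversely, assume these two inequalities. Since $\alpha+\beta>n$ by Section 3.3, we have $\theta<1$. The function
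$$
\varphi(v)=\big(\alpha v^{1/\theta}+\beta\big)^\theta
$$
is the $(1/\theta)$-norm of the vector $(\alpha^\theta v,\beta^\theta)$, so it is convex. It satisfies $\varphi(v)\le v+n-1$ at $v=0$ and $v=1$, and hence on $[0,1]$.

Let $w_1\le\dots\le w_{n+1}$ be the MMOT distances among $n+1$ distributions. If $w_2=0$, they all vanish by (5). Otherwise, taking $v=(w_1/w_2)^\theta$ gives
$$
w_{n+1}^\theta\le(\alpha w_1+\beta w_2)^\theta\le w_1^\theta+(n-1)w_2^\theta\le\sum_{r=1}^n w_r^\theta .
$$
So $\mathcal W^\theta$ is an $n$-metric.

For $C=n-1$, we have $\beta=n-1$ and $\alpha+\beta=nH_{n-2}+1\le nH_{n-1}$. Thus $\theta=2/3$ is admissible provided that $H_{n-1}\le\sqrt n$. This holds directly for $n=3,4,5$. It follows for larger $n$ by induction, since $1/n\le\sqrt{n+1}-\sqrt n$ for $n\ge5$. ∎

### D.2 Proof of Corollary 5

By Corollary 3, we must determine when $\alpha+\beta\le n$ in the monotone case. Here
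$$
\alpha+\beta=\prod_{j=1}^{n-2}\frac j{j-\delta}+\sum_{k=1}^{n-2}\frac1k\prod_{j=k}^{n-2}\frac j{j-\delta}.
$$
This is continuous and strictly increasing in $\delta\in[0,1)$. It equals $1+H_{n-2}<n$ at $\delta=0$ and tends to infinity as $\delta\to1$. So it equals $n$ at exactly one point $\delta_n\in(0,1)$.

For $\delta>0$, (6) gives
$$
\alpha+\beta=P_{n-2}+\frac{P_{n-2}-1}{\delta}.\tag{12}
$$
Setting this equal to $n$ yields the stated equation. For $n=3$, its root is $\delta_3=1/3$.

Finally, put $\eta=1-\delta=C-(n-2)$. For $0<\eta\le1/2$, (12) lies between $P_{n-2}$ and $3P_{n-2}$. Uniformly in this range,
$$
P_{n-2}=\frac{n-2}{\eta}\prod_{i=1}^{n-3}\Big(1+\frac\eta i\Big)^{-1}=\Theta\Big(\frac{n^{1-\eta}}{\eta}\Big).
$$
Hence $\Phi_n^{\rm mon}(C)=\Theta(\eta\,n^\eta)$. At $\eta=c\ln\ln n/\ln n$, we have $\eta\,n^\eta=c\,(\ln\ln n)(\ln n)^{c-1}$. This tends to $0$ for fixed $0<c<1$ and to infinity for fixed $c>1$, which proves the asymptotic formula for $C_n^*$. ∎
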